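\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ysdp}{\widehat{Y}_{\rm SDP}}

\title{Exact Recovery Thresholds of Semidefinite Programming\\ in Inhomogeneous Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inhomogeneous binary block model, $n$ vertices are split into two clusters, and each pair $e$ independently yields an observation with law $P_e$ within a cluster and $Q_e$ across clusters. Hajek, Wu and Xu proved that semidefinite programming (SDP) attains the exact recovery threshold when all pairs share the same Bernoulli laws. We prove this for arbitrary arrays $(P_e,Q_e)$ with bounded likelihood ratios, under a local condition on effective resistances. The condition holds on expanders, on lattices of any range, and on all edge-transitive graphs, including the hypercube. When it fails, the SDP can be suboptimal, and we determine its threshold whenever adjacent vertices are at resistance $O(1/\log n)$. Both results come from a new inequality that bounds the tail of the top eigenvalue of a sum of independent rank-one matrices by $O(n)$ times a scalar tail.
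\end{abstract}

\section{Introduction}
Community detection asks for a hidden partition of a network, given noisy information about pairs of vertices. The amount of information often varies greatly from pair to pair, so we work with the following model. The clusters are encoded by $\sigma^*\in\{\pm1\}^n$. Independently for each pair $e=ij$, we observe $A_e\sim P_e$ if $\sigma_i^*=\sigma_j^*$ and $A_e\sim Q_e$ otherwise. The laws $P_e,Q_e$ are known, have a common finite support, and may depend on $n$. Throughout we assume that
\begin{equation}\label{eq:bounded}
|\log (P_e/Q_e)|\le\kappa
\end{equation}
for a constant $\kappa$. The goal is to recover $\sigma^*$ exactly, up to sign. Two cases are of particular interest:
\begin{itemize}
\item Inhomogeneous stochastic block model: $P_e={\rm Bern}(p_e)$ and $Q_e={\rm Bern}(q_e)$.
\item Censored block model on a graph $H$: each edge $ij$ of $H$ reveals $\sigma_i^*\sigma_j^*$, flipped with probability $\theta<1/2$, and the other pairs reveal nothing.
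\end{itemize}

The homogeneous case is well understood. Its threshold was found in \cite{ABH,MNS}. The optimality of the SDP was proved by Hajek, Wu and Xu \cite{HWX}, and independently by Bandeira \cite{Ban}.

\begin{theorem}[\cite{ABH,MNS,HWX,Ban}]\label{thm:old}
Let the clusters have equal size, and let $p_e=a\log n/n$ and $q_e=b\log n/n$ for all $e$. The SDP relaxation of maximum likelihood recovers the clusters with probability $1-n^{-\Omega(1)}$ when $(\sqrt a-\sqrt b)^2>2$. When $(\sqrt a-\sqrt b)^2<2$, no estimator succeeds with probability tending to one.
\end{theorem}

Sharp results for the SDP have since been obtained for unequal or multiple clusters and for censoring on an Erd\H{o}s--R\'enyi graph \cite{HWX2,Ban,ABKK,PW}, for the misclassification rate \cite{FC}, and recently for logarithmically many clusters \cite{GFL}. In these models the expected data matrix has low rank apart from its diagonal. The proof of Theorem~\ref{thm:old} uses this to reduce the problem to a comparison between the smallest diagonal entry of a dual matrix and the spectral norm of the noise.

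Much less is known without that structure. For the censored model on a $\Delta$-regular graph with spectral gap $1-\lambda$, Abbe, Bandeira, Bracher and Singer \cite{ABBS} showed that, to leading order as $\theta\to1/2$, the SDP succeeds if
\[
\Delta(1-2\theta)^2>4\,\frac{1+\lambda}{(1-\lambda)^2}\log n .
\]
Their information-theoretic lower bound for sparse graphs is $2\log n$. Guruswami, Hsieh, Kothari and Manohar \cite{GHKM} prove exactness on weak expanders, with polylogarithmic losses. Chen, Kamath, Suh and Tse \cite{CKST} reach the information limit on rings, lines and grids with multistage algorithms designed for those graphs. They point out that on rings the known SDP guarantees are far from the limit.

We show that the plain SDP, with no rounding or refinement, attains the optimal threshold and the optimal error exponent in every model that satisfies a local connectivity condition (Section~\ref{sec:local}). This contains Theorem~\ref{thm:old} for $a,b>0$. It also removes the whole factor $2(1+\lambda)/(1-\lambda)^2$ on expanders, and it covers lattices, whose spectral gap may be polynomially small.

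We then drop the local condition and find the threshold of the SDP in a larger class of models, where it can differ from the information limit (Section~\ref{sec:general}). The common tool is a bound on the top eigenvalue of a random matrix (Theorem~\ref{thm:matrix}). Unlike the matrix Chernoff and Bernstein inequalities, it loses no constant factor in the exponent.

\paragraph{Notation}
Let $E$ be the set of pairs with $P_e\ne Q_e$, and put
\[
I_e=-\log\sum_a\sqrt{P_e(a)Q_e(a)},\qquad d_i=\sum_{j\neq i} I_{ij},\qquad Z=\sum_{i=1}^n e^{-d_i}.
\]
We call the model connected if the graph $([n],E)$ is. For $x\in\R^n$, $e=ij$ and weights $w$, let $\nabla_ex=x_i-x_j$ and $\En_w(x)=\sum_ew_e(\nabla_ex)^2$. The effective resistance of $e$ is $R_e=\sup_x(\nabla_ex)^2/\En_I(x)$, where $x$ ranges over nonconstant vectors. We write $\Id$ for the identity matrix, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the Euclidean or spectral norm. Logarithms are natural.

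\section{Locally well-connected models}\label{sec:local}
Let $\ell_e=\log\frac{P_e(A_e)}{Q_e(A_e)}$. The maximum likelihood (ML) estimator maximizes $\sum_{ij\in E}\ell_{ij}\sigma_i\sigma_j$ over $\sigma\in\{\pm1\}^n$. Replacing $\sigma\sigma^\top$ by an arbitrary correlation matrix gives the relaxation
\begin{equation}\label{eq:sdp}
\Ysdp=\arg\max\Big\{\sum_{ij\in E}\ell_{ij}Y_{ij}\ :\ Y\succeq0,\ \ Y_{ii}=1\text{ for all }i\Big\}.
\end{equation}
Let $Y^*=\sigma^*(\sigma^*)^\top$. We write $\Ysdp=Y^*$ when $Y^*$ is the unique maximizer.

Call a sequence of connected models \emph{locally well connected} if, uniformly over $ij\in E$,
\begin{equation}\label{eq:local}
R_{ij}\le\frac1{d_i}+\frac1{d_j}+o\Big(\frac1{\log n}\Big).
\end{equation}
The first two terms account for the edges at $i$ and $j$, so the condition asks that the rest of the network add little resistance. Nothing is required of pairs outside $E$.

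\begin{theorem}\label{thm:main}
Suppose the model is locally well connected. For any fixed $\epsilon,D>0$ and all large $n$,
\[
\max_{\sigma^*\in\{\pm1\}^n}\PP\{\Ysdp\ne Y^*\}\le n^{\epsilon}Z+n^{-D}.
\]
In particular, if $Z=n^{-\Omega(1)}$, the SDP succeeds with probability $1-n^{-\Omega(1)}$.
\end{theorem}

The matching converse needs no connectivity assumption.

\begin{theorem}\label{thm:converse}
Let $\sigma^*$ be uniform on $\{\pm1\}^n$. For any fixed $\epsilon,D>0$ and all large $n$, every estimator $\widehat Y$ satisfies
\[
\PP\{\widehat Y\ne Y^*\}\ge n^{-\epsilon}\min\{1,Z\}-n^{-D}.
\]
If $Z\ge n^\epsilon$, then $\PP\{\widehat Y=Y^*\}\to0$.
\end{theorem}

Condition \eqref{eq:local} is easy to check in the standard examples.

\begin{proposition}\label{prop:examples}
A connected model with $\min_id_i=\Omega(\log n)$ is locally well connected in each of the following cases.
\begin{enumerate}
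\item[(a)] The graph $([n],E)$ is edge-transitive and $I_e$ is constant on $E$.
\item[(b)] The random walk with transition probabilities $I_{ij}/d_i$ has spectral gap $\omega(1/\log n)$.
\item[(c)] The vertex set is the box or torus $\{1,\dots,L\}^s$ with $s$ fixed, $E$ consists of the pairs within Euclidean distance $r\le L$, and $\max_EI_e=O(\min_EI_e)$.
\end{enumerate}
\end{proposition}

\begin{remark}
In the setting of Theorem~\ref{thm:old} with $a,b>0$, case (a) applies and $Z=n^{1-(\sqrt a-\sqrt b)^2/2+o(1)}$. The program of \cite{HWX} has the additional constraint $\sum_{i,j}Y_{ij}=0$. Under that constraint its objective agrees with ours up to an increasing affine map, so it succeeds whenever \eqref{eq:sdp} does. As in \cite{FK,HWX}, our guarantee survives a monotone adversary, here one who may increase any of the numbers $\sigma_i^*\sigma_j^*\ell_{ij}$. This is immediate from Lemma~\ref{lem:dual} below.
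\end{remark}

\begin{remark}
Consider the censored model on a $\Delta$-regular graph of any of the three types above, with $\theta$ bounded away from zero. Then $I_e=-\frac12\log(4\theta(1-\theta))$ on $E$, and the SDP and the best estimator share the threshold
\[
\Delta\log\frac1{4\theta(1-\theta)}=2\log n.
\]
On the hypercube, for instance, the SDP succeeds for $\theta<(2-\sqrt3)/4$, and every estimator fails for larger $\theta$. In this model the program does not need to know $\theta$.
\end{remark}

\section{Models with bounded resistance}\label{sec:general}
The error term in \eqref{eq:local} cannot be relaxed to $O(1/\log n)$. Appendix~\ref{app} gives such a model in which ML succeeds and the SDP fails. We now describe the behavior of the SDP in all connected models with
\begin{equation}\label{eq:res}
\max_{e\in E}R_e=O(1/\log n).
\end{equation}
This is the scale at which constants matter. The matrix Laplace transform method \cite{Tropp} gives the failure bound $n\exp(-1/\max_eR_e)$, which misses the threshold by a factor of two already on the complete graph.

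Fix $\sigma^*$, and for $e=ij$ let
\[
W_e=\sigma_i^*\sigma_j^*\ell_e,\qquad m_e=\E W_e .
\]
For $F\subseteq E$ and $t>0$, define
\begin{equation}\label{eq:Lambda}
\varphi(F,t)=\sup_{x:\ \En_m(x)=1}\PP\Big\{\sum_{e\in F}(m_e-W_e)(\nabla_ex)^2\ge t\Big\},
\qquad
\Lambda(t)=\max\sum_i\varphi(F_i,t),
\end{equation}
where the maximum is over families of disjoint sets $F_1,F_2,\ldots\subseteq E$. The supremum over $x$ is outside the probability, so $\Lambda$ involves only tails of sums of independent real variables.

\begin{theorem}\label{thm:general}
Suppose the model is connected and satisfies \eqref{eq:res}. For any fixed $\eta\in(0,1)$ and $D>0$, there is a constant $C$ such that, for all large $n$ and every $\sigma^*$,
\[
(1-o(1))\big(1-e^{-\Lambda(1+\eta)}\big)\ \le\ \PP\{\Ysdp\ne Y^*\}\ \le\ C\,\Lambda(1-\eta)+n^{-D}.
\]
\end{theorem}

Thus the SDP succeeds with high probability if $\Lambda(t)\to0$ for some fixed $t<1$, and it fails with high probability if $\Lambda(t)\to\infty$ for some fixed $t>1$. The ML estimator is defeated only by indicator vectors $x$ of cuts, whereas the SDP can be defeated by any real vector. Under \eqref{eq:local}, single vertices are the dominant obstruction for both. In general, a vector that jumps across a few edges and changes gradually elsewhere can be more dangerous than every cut.

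The criterion \eqref{eq:Lambda} is variational, and we do not have a closed form for it in general. Our results also do not resolve the critical window, where $Z=n^{o(1)}$.

\section{Proofs}
We begin with two preliminaries, one on random matrices and one on effective resistances, and then prove the theorems. From here on $k=\log n$ and $n$ is sufficiently large.

\subsection{Spectrum of sums of rank-one matrices}

\begin{theorem}\label{thm:matrix}
For all $K\ge1$, $D>0$ and $\eta\in(0,1)$, there is $C$ such that the following holds for $n\ge C$. Let $(u_e)$ be finitely many unit vectors in a Euclidean space of dimension at most $n$. Let $(\xi_e)$ be independent centered random variables with
\[
|\xi_e|\le\frac K{\log n},\qquad \sum_e\E[\xi_e^2]\,u_eu_e^\top\preceq\frac K{\log n}\Id,
\]
and let $X=\sum_e\xi_eu_eu_e^\top$. Then there is a deterministic, finitely supported measure $\nu$ on the unit sphere such that $\int xx^\top d\nu\preceq C\,\Id$ and, for all $t\ge0$,
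\begin{equation}\label{eq:matrix}
\PP\{\lambda_{\max}(X)\ge t+\eta\}\le\int\PP\{x^\top Xx\ge t\}\,d\nu(x)+n^{-D}.
\end{equation}
\end{theorem}

Taking traces shows that $\nu$ has mass at most $Cn$. The right side of \eqref{eq:matrix} is therefore at most $Cn\sup_{\|x\|=1}\PP\{x^\top Xx\ge t\}+n^{-D}$.

Bounds in this spirit are known for matrices with independent entries \cite{BvH} and for centered random Laplacians \cite{Ban}, but they fail for general Gaussian matrices \cite{BBvH}. Step~1 below is a discrete integration by parts for a trace function, a technique familiar from matrix concentration \cite{MJCFT}. Step~2 examines the Krylov space of a single vector, as is done for sparse random graphs in \cite{ADK}.

\begin{lemma}\label{lem:tail}
For all $K\ge1$ and $\varepsilon,D>0$, there is $\delta\in(0,1)$ such that the following holds for large $n$. Let $(\zeta_e)$ be independent centered random vectors with $\|\zeta_e\|\le K/k$. If $\Gamma=\sum_e\E\zeta_e\zeta_e^\top$ satisfies $\Tr\Gamma\le K/k$ and $\|\Gamma\|\le\delta/k$, then $\PP\{\|\sum_e\zeta_e\|>\varepsilon\}\le n^{-D}$.
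\end{lemma}
\begin{proof}
Let $V=\|\sum_e\zeta_e\|$ and $b=K/k$. Talagrand's inequality \cite[Theorem 1.4]{Tal}, with the usual symmetrization bound on its variance term, states that for a universal $c>0$ and all $s>0$,
\[
\PP\{V\ge\E V+s\}\le c^{-1}\exp\Big(-\frac{cs}b\log\Big(1+\frac{bs}{\|\Gamma\|+b\,\E V}\Big)\Big).
\]
Here $\E V\le\sqrt{K/k}=o(1)$. For $s=\varepsilon/2$, the exponent is at most $-\frac{c\varepsilon k}{2K}\log\big(1+\frac{K\varepsilon}{2\delta+o(1)}\big)$. This is below $-(D+1)k$ if $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
All constants in this proof depend only on $K,D,\eta$. Let $w_e=k\,\E\xi_e^2$, so that
\begin{equation}\label{eq:frame}
\sum_ew_eu_eu_e^\top\preceq K\Id,\qquad\sum_ew_e\le Kn.
\end{equation}
Set $M=8(D+3)/\eta$ and $\rho=\eta/(16KMe^{4KM})$. For $|s|\le K/k$, let $X_{e,s}$ be the matrix $X$ with $\xi_e$ replaced by $s$. Let $\mathcal O_e$ be the event that
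\[
\big\|\mathbf 1_{[t+3\eta/4,\infty)}(X_{e,s})\,u_e\big\|^2\ge\rho\quad\text{for some }|s|\le K/k .
\]

\emph{Step 1: reduction to the events $\mathcal O_e$.}
Let $\beta=Mk$ and $f(\lambda)=(1+e^{-\beta(\lambda-t-\eta)})^{-1}$. Then $0\le f'\le\beta f$, and $f\le n^{-D-3}$ on $(-\infty,t+7\eta/8]$.

The random function $g_e(s)=u_e^\top f(X_{e,s})u_e$ is independent of $\xi_e$. Hence
\begin{equation}\label{eq:ibp}
\E\Tr[Xf(X)]=\sum_e\E\big[\xi_e\big(g_e(\xi_e)-g_e(0)\big)\big]\le\sum_e\frac{w_e}k\,\E\sup_{|s|\le K/k}g_e'(s).
\end{equation}
Let $\lambda_i$ be the eigenvalues of $X_{e,s}$, and let $\alpha_i$ be the squared coordinates of $u_e$ in a corresponding orthonormal eigenbasis. Then $\sum_i\alpha_i=1$ and $g_e(s)=\sum_if(\lambda_i)\alpha_i$. The formula for the derivative of a matrix function \cite[Theorem V.3.3]{Bhatia} gives
\[
g_e'(s)=\sum_{i,j}f[\lambda_i,\lambda_j]\,\alpha_i\alpha_j,\qquad f[\lambda,\lambda']=\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'},
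\]
with $f[\lambda,\lambda]=f'(\lambda)$. For $\lambda\ge\lambda'$ we have
\begin{equation}\label{eq:divided}
0\le f[\lambda,\lambda']\le f(\lambda)\min\Big\{\beta,\frac1{\lambda-\lambda'}\Big\}.
\end{equation}
In particular $0\le g_e'\le\min\{\beta,2\beta g_e\}$, and so $g_e(s)\le e^{4KM}g_e(\xi_e)$ for $|s|\le K/k$.

Outside $\mathcal O_e$ we can do better. For each pair of eigenvalues, either both are below $t+7\eta/8$, or they differ by at least $\eta/8$, or both are at least $t+3\eta/4$. Applying \eqref{eq:divided} to these three kinds of pairs gives
\[
g_e'(s)\le\beta n^{-D-3}+2g_e(s)\big(8/\eta+\beta\rho\big).
\]
On $\mathcal O_e$ we use $g_e'\le\beta$. By \eqref{eq:frame}, $\sum_ew_eg_e(\xi_e)\le K\Tr f(X)$, so \eqref{eq:ibp} becomes
\[
\E\Tr[Xf(X)]\le M\sum_ew_e\big(\PP(\mathcal O_e)+n^{-D-3}\big)+2Ke^{4KM}\Big(\frac8{\eta k}+M\rho\Big)\E\Tr f(X).
\]
By the choice of $\rho$, the coefficient of $\E\Tr f(X)$ is at most $\eta/4$ for large $n$.

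In the other direction, $\lambda f(\lambda)\ge\frac\eta2f(\lambda)-n^{-D-3}$ for all $\lambda$. Indeed, if $z=\eta/2-\lambda>0$, then $zf(\lambda)\le ze^{-\beta z}e^{-\beta\eta/2}\le n^{-D-3}$. Thus $\E\Tr[Xf(X)]\ge\frac\eta2\E\Tr f(X)-n^{-D-2}$. Since $f(t+\eta)=1/2$, we conclude that
\begin{equation}\label{eq:step1}
\PP\{\lambda_{\max}(X)\ge t+\eta\}\le2\,\E\Tr f(X)\le\frac{8M}\eta\sum_ew_e\PP(\mathcal O_e)+O(n^{-D-2}).
\end{equation}

\emph{Step 2: the vectors $X^ju_e$ stay near deterministic subspaces.}
The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} gives $\PP\{\|X\|\ge s\}\le2n\exp\big(-\frac{ks^2}{2K(1+s/3)}\big)$. So there is a constant $B\ge2$ with $\PP\{\|X\|>B-1\}\le n^{-D-3}$. Choose an integer $p\geq1$, and then $\varepsilon>0$, such that
\begin{equation}\label{eq:choices}
\frac1\rho\Big(1-\frac\eta{16B}\Big)^{2p}\le\frac\eta{16B},\qquad 3p\,2^p\varepsilon\le\frac{\eta\sqrt\rho}{32B}.
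\end{equation}
Let $\delta$ be given by Lemma~\ref{lem:tail} for $K$, $\varepsilon$ and $D+3$.

Consider the order-preserving linear map $\mathcal T(G)=\sum_hw_h(u_h^\top Gu_h)u_hu_h^\top$. By \eqref{eq:frame}, $\mathcal T(\Id)\preceq K\Id$, and $\Tr\mathcal T(G)\le K\Tr G$ for $G\succeq0$. Let $\Pi_{e,0}=u_eu_e^\top$, and let $\Pi_{e,j+1}$ be the spectral projection of $\mathcal T(\Pi_{e,j})$ for the eigenvalues above $\delta$. Since $\Pi_{e,j+1}\preceq\mathcal T(\Pi_{e,j})/\delta$, induction gives
\begin{equation}\label{eq:bessel}
\operatorname{rank}\Pi_{e,j}\le(K/\delta)^j,\qquad\sum_ew_e\Pi_{e,j}\preceq K(K/\delta)^j\,\Id .
\end{equation}

Fix $e$ and write $\Pi_j=\Pi_{e,j}$. Let $v$ be a unit vector in the range of $\Pi_j$. Then $(\Id-\Pi_{j+1})Xv$ is a sum of independent centered vectors of norm at most $K/k$, with covariance
\[
k^{-1}(\Id-\Pi_{j+1})\,\mathcal T(vv^\top)\,(\Id-\Pi_{j+1}).
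\]
This has trace at most $K/k$, and norm at most $\delta/k$ because $vv^\top\preceq\Pi_j$. Apply Lemma~\ref{lem:tail} to each point of a $\frac12$-net of such $v$. The net has bounded size by \eqref{eq:bessel}. Therefore, with probability $1-O(n^{-D-3})$,
\begin{equation}\label{eq:good}
\|X\|\le B-1\quad\text{and}\quad\|(\Id-\Pi_{j+1})X\Pi_j\|\le2\varepsilon\ \text{ for all }j<p.
\end{equation}

\emph{Step 3: construction of $\nu$.}
Let $\mathcal Y_e$ be the set of unit vectors $x$ with
\begin{equation}\label{eq:ellipsoid}
xx^\top\preceq\frac{4^{p+1}}\rho\sum_{j=0}^p\Pi_{e,j}.
\end{equation}
It lies in a subspace of bounded dimension, so it has an $\frac\eta{16B}$-net $\mathcal X_e\subseteq\mathcal Y_e$ of bounded size. We claim that $\mathcal O_e$ and \eqref{eq:good} together imply $x^\top Xx\ge t$ for some $x\in\mathcal X_e$.

Let $X'=X_{e,s}$ witness $\mathcal O_e$. Since $\|X'-X\|\le2K/k$, we have $\|X'\|\le B$ and $\|(\Id-\Pi_{j+1})X'\Pi_j\|\le3\varepsilon$. In particular $t+3\eta/4\le B$. The vector $y=(\Id+X'/B)^pu_e$ satisfies
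\[
\|y\|^2\ge\rho\big(1+(t+3\eta/4)/B\big)^{2p}\ge\rho .
\]
The eigenvalues of $X'$ below $t+5\eta/8$ contribute at most $(1+(t+5\eta/8)/B)^{2p}$ to $\|y\|^2$. By \eqref{eq:choices}, this is at most a fraction $\frac\eta{16B}$ of the total. Hence $\hat y=y/\|y\|$ satisfies $\hat y^\top X'\hat y\ge t+\eta/2$.

Define $v_0=u_e$ and $v_{j+1}=\Pi_{j+1}X'v_j$. By induction, $\|v_j\|\le B^j$ and $\|(X')^ju_e-v_j\|\le3j\varepsilon B^{j-1}$. So $y'=\sum_{j=0}^p\binom pjB^{-j}v_j$ satisfies $\|y-y'\|\le3p2^p\varepsilon$. By \eqref{eq:choices}, $\|y'\|\ge\sqrt\rho/2$, and $y'/\|y'\|$ is within $\frac\eta{16B}$ of $\hat y$. Moreover $|\langle y',z\rangle|\le2^p\max_{j\le p}\|\Pi_jz\|$ for every $z$, so $y'/\|y'\|\in\mathcal Y_e$. Some $x\in\mathcal X_e$ is therefore within $\frac\eta{8B}$ of $\hat y$, and
\[
x^\top Xx\ge t+\eta/2-\eta/4-2K/k\ge t.
\]

This proves the claim, and so $\PP(\mathcal O_e)\le\sum_{x\in\mathcal X_e}\PP\{x^\top Xx\ge t\}+O(n^{-D-3})$. Let $\nu$ be the sum over $e$ of $8Mw_e/\eta$ times the counting measure on $\mathcal X_e$. It does not depend on $t$. Now \eqref{eq:matrix} follows from \eqref{eq:step1} and \eqref{eq:frame}, and $\int xx^\top d\nu\preceq C\Id$ follows from \eqref{eq:bessel} and \eqref{eq:ellipsoid}.
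\end{proof}

\subsection{Effective resistances}
We first record that
\begin{equation}\label{eq:moments}
|W_e|\le\kappa,\qquad\E e^{-W_e/2}=e^{-I_e},\qquad m_e\asymp\E W_e^2\asymp I_e\le\kappa/2,
\end{equation}
with constants depending only on $\kappa$. The first two statements and $I_e\le\kappa/2$ follow from the definitions. For the comparisons, note that $\E e^{-W_e}=1$. Hence $m_e=\E[e^{-W_e}-1+W_e]$ and $1-e^{-I_e}=\frac12\E(1-e^{-W_e/2})^2$, and both integrands are comparable to $W_e^2$.

Next we use the expansion of resistance around $1/d_i+1/d_j$ from \cite{vLRH}. For weights $w$, let $T_w$ be the averaging operator $(T_wx)_i=\sum_jw_{ij}x_j/\sum_jw_{ij}$. Let $N$ be the symmetric matrix with zero diagonal and entries $I_{ij}/\sqrt{d_id_j}$; its spectrum lies in $[-1,1]$. Fix $e=ij$, and let $b$ have entries $d_i^{-1/2}$ at $i$, $-d_j^{-1/2}$ at $j$, and zero elsewhere. In the coordinates $v_l=\sqrt{d_l}\,x_l$,
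\begin{equation}\label{eq:coords}
\En_I(x)=v^\top(\Id-N)v,\qquad\nabla_ex=b^\top v,\qquad\nabla_eT_Ix=b^\top Nv.
\end{equation}
The vector $b$ is orthogonal to the kernel of $\Id-N$. Applying $\frac1{1-\lambda}=1+\lambda+\frac{\lambda^2}{1-\lambda}$ to the other eigenvalues of $N$ yields
\begin{equation}\label{eq:identity}
R_{ij}=\frac1{d_i}+\frac1{d_j}-\frac{2I_{ij}}{d_id_j}+\sup_x\frac{(\nabla_{ij}T_Ix)^2}{\En_I(x)}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Suppose \eqref{eq:local} holds and $\min_id_i=\Omega(k)$. Let $\mu_i=\sum_jm_{ij}$. There is a linear map $x\mapsto y$, vanishing on constant vectors, such that whenever $\En_m(x)=1$,
\[
\sum_i\mu_iy_i^2\le1\qquad\text{and}\qquad\max_{e\in E}\big(\nabla_e(x-y)\big)^2=o(1/k),
\]
uniformly in $x$ and $\sigma^*$.
\end{lemma}
\begin{proof}
Let $\En_m(x)=1$ and $z=T_Ix$. By \eqref{eq:local}, \eqref{eq:moments} and \eqref{eq:identity}, $\max_E|\nabla_ez|=o(k^{-1/2})$. Since $(\Id-N)^2\preceq2(\Id-N)$, we also have $\sum_id_i(x_i-z_i)^2\le2\En_I(x)$, so $\|x-z\|^2=O(1/k)$. The entries of $T_m$ are $O(1/k)$. By Jensen's inequality,
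\[
|(T_mx)_i-z_i|\le|(T_m(x-z))_i|+|(T_mz)_i-z_i|=O(1/k)+o(k^{-1/2}).
\]
Hence $\max_E(\nabla_eT_mx)^2=o(1/k)$, uniformly in $x$.

The operator $T_m$ is self-adjoint for the weights $\mu_i$. Let $T_m^+$ be obtained from it by replacing each eigenvalue $\lambda$ by $\lambda_+=\max\{\lambda,0\}$, and put $y=x-T_m^+x$. Use \eqref{eq:coords} with $m$ in place of $I$. The inequality $(1-\lambda_+)^2\le1-\lambda$ on $[-1,1]$ gives the first assertion. The inequality $\frac{\lambda_+^2}{1-\lambda}\le\frac{\lambda^2}{1-\lambda}$ shows that $\sup_x(\nabla_eT_m^+x)^2/\En_m(x)$ is at most the same supremum for $T_m$, which gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Foster's identity states that $\sum_eI_eR_e=n-1$, while $\sum_{ij\in E}I_{ij}(1/d_i+1/d_j)=n$. In case (a), the terms of each sum are all equal, so $R_{ij}\le1/d_i+1/d_j$.

For (b) and (c), let $ij\in E$, and let $U$ be the set of neighbors of $i$ or $j$. It suffices to find $\tau=o(k)$ such that, for every $x$, there is $c\in\R$ with
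\begin{equation}\label{eq:poincare}
\sum_{l\in U}d_l(x_l-c)^2\le\tau\,\En_I(x).
\end{equation}
Indeed, this gives $((T_Ix)_i-c)^2\le\sum_l\frac{I_{il}}{d_i}(x_l-c)^2=O(\tau/k^2)\En_I(x)$, and likewise for $j$. Then \eqref{eq:identity} implies \eqref{eq:local}.

In case (b), \eqref{eq:poincare} holds with $\tau$ equal to the inverse spectral gap.

In case (c), let $w=\min_EI_e$. Then $d_l\asymp wr^s$ for all $l$, and so $r\to\infty$. Divide the lattice into rectangular cells with sides between $r/(8\sqrt s)$ and $r/(2\sqrt s)$. Two cells that share a face form a clique $V$ of size $\Theta(r^s)$. If $\bar x_V$ is the average of $x$ on $V$, then
\[
\sum_{l\in V}(x_l-\bar x_V)^2\le\frac{\En_I(x)}{w|V|}.
\]
In particular, the averages on the two cells have squared difference $O(\En_I(x)/(wr^{2s}))$. The set $U$ is covered by a connected family of $O(1)$ cells. So \eqref{eq:poincare} holds with $\tau=O(1)$, where $c$ is the average on one of these cells.
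\end{proof}

\subsection{Proofs for locally well-connected models}
The following deterministic criterion is the usual dual certificate \cite{ABBS,HWX,Ban}, written as a quadratic form.

\begin{lemma}\label{lem:dual}
If $\En_W(x)>0$ for every nonconstant $x$, then $\Ysdp=Y^*$. If $\En_W(x)<0$ for some $x$, then $Y^*$ is not a maximizer of \eqref{eq:sdp}.
\end{lemma}
\begin{proof}
The feasible matrices are those of the form $Y_{ij}=\sigma_i^*\sigma_j^*\langle v_i,v_j\rangle$ with unit vectors $v_i$. The objective at $Y^*$ exceeds the objective at $Y$ by $\frac12\sum_{ij\in E}W_{ij}\|v_i-v_j\|^2$. The first claim follows by summing over coordinates. For the second, take $v_i=(\cos sx_i,\sin sx_i)$ with $s>0$ small.
\end{proof}

Consider $\R^n$ modulo constants as a Euclidean space with squared norm $\En_m$. Let $a_e$ be the vector in this space that represents the functional $\nabla_e$. Then $\sum_em_ea_ea_e^\top=\Id$ and $\|a_e\|^2\asymp R_e$. Put
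\begin{equation}\label{eq:X}
X=\sum_{e\in E}(m_e-W_e)a_ea_e^\top .
\end{equation}
For a unit vector $x$ we have $\En_W(x)=1-x^\top Xx$. So the SDP succeeds if $\lambda_{\max}(X)<1$ and fails if $\lambda_{\max}(X)>1$. Under \eqref{eq:res}, the estimates \eqref{eq:moments} show that Theorem~\ref{thm:matrix} applies with $u_e=a_e/\|a_e\|$, $\xi_e=(m_e-W_e)\|a_e\|^2$, and a constant $K$ that does not depend on $\sigma^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound is trivial if $Z\ge n^{-\epsilon}$, so we may assume that $\min_id_i>\epsilon k$. Then \eqref{eq:local} implies \eqref{eq:res}. Choose $C_0=C_0(\kappa)$ with $\mu_i\le C_0d_i$. Fix $\eta\in(0,1/2)$ with $\eta C_0\le\min\{\frac12,\frac\epsilon{4(D+2)}\}$. Theorem~\ref{thm:matrix} provides a measure $\nu$ such that
\begin{equation}\label{eq:apply}
\PP\{\Ysdp\ne Y^*\}\le\int\PP\{x^\top Xx\ge1-\eta\}\,d\nu(x)+n^{-D-1}.
\end{equation}

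Fix $x$ with $\En_m(x)=1$. Let $y$ be as in Lemma~\ref{lem:smooth}, and let $z=x-y$. For a small constant $\gamma>0$, let $H(x)=\{i:\mu_iy_i^2\ge\gamma\}$. For $e=ij\in E$, define
\[
r_e=(\nabla_ex)^2-\sum_{l\in e\cap H(x)}y_l^2
=\sum_{l\in e\setminus H(x)}y_l^2-2y_iy_j+(\nabla_ez)(\nabla_ex+\nabla_ey).
\]
We have $\sum_iy_i^2=O(1/k)$, so $|r_e|=O(1/k)$. Also $\En_m(y)\le2\sum_i\mu_iy_i^2\le2$. The three parts of $r_e$ are controlled by
\begin{gather*}
\sum_{l\notin H(x)}\mu_ly_l^4\le\gamma\sum_ly_l^2=O(\gamma/k),\qquad
\sum_{ij\in E}m_{ij}y_i^2y_j^2\le\kappa\Big(\sum_iy_i^2\Big)^2=O(1/k^2),\\
\sum_{e\in E}m_e(\nabla_ez)^2(\nabla_ex+\nabla_ey)^2\le6\max_{e\in E}(\nabla_ez)^2=o(1/k).
\end{gather*}
Thus $\sum_e\Var(W_e)r_e^2\le(O(\gamma)+o(1))/k$. Choose $\gamma$ small, independently of $x$. By Lemma~\ref{lem:tail} in dimension one, $|\sum_e(m_e-W_e)r_e|\le\eta$ with probability at least $1-n^{-D-2}$.

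Let $S_i=\sum_jW_{ij}$. Then
\[
x^\top Xx=\sum_{i\in H(x)}(\mu_i-S_i)y_i^2+\sum_e(m_e-W_e)r_e .
\]
If $S_i>2\eta\mu_i$ for all $i\in H(x)$, then the first sum is less than $1-2\eta$, because $\sum_i\mu_iy_i^2\le1$. By \eqref{eq:moments} and Markov's inequality, $\PP\{S_i\le2\eta\mu_i\}\le e^{\eta\mu_i-d_i}$. Therefore
\[
\PP\{x^\top Xx\ge1-\eta\}\le\sum_{i\in H(x)}e^{-(1-\eta C_0)d_i}+n^{-D-2}.
\]

The map $x\mapsto\sqrt{\mu_i}\,y_i$ is a linear functional of norm at most one. So $\int xx^\top d\nu\preceq C\Id$ implies $\nu\{x:i\in H(x)\}\le C/\gamma$. Substituting into \eqref{eq:apply},
\[
\PP\{\Ysdp\ne Y^*\}\le\frac C\gamma\sum_ie^{-(1-\eta C_0)d_i}+O(n^{-D-1}).
\]
A term with $d_i\le2(D+2)k$ is at most $n^{\epsilon/2}e^{-d_i}$, and every other term is at most $n^{-D-2}$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
As in \cite{ABH,MNS}, we look for vertices whose labels can be changed at little cost in likelihood. Let $\tau=k^{2/3}$, $U=\{i:d_i\le(D+1)k\}$ and $Z'=\sum_{i\in U}e^{-d_i}\ge Z-n^{-D}$. Let $V$ be the number of $i\in U$ with $S_i=\sum_jW_{ij}\le\tau$, and let $\bar V=\E[V\mid\sigma^*]$.

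Under a new measure $\widetilde\PP$, keep $\sigma^*$ uniform, and draw the $A_e$ independently of $\sigma^*$ and of each other, with laws proportional to $\sqrt{P_eQ_e}$. Given $\sigma^*$, the original law of $A_e$ has density $e^{W_e/2-I_e}$ with respect to the new one. Hence
\[
\PP\{S_i\le\tau\mid\sigma^*\}\ge e^{-d_i-\tau/2}\,\widetilde\PP\{|S_i|\le\tau\mid\sigma^*\}.
\]
For fixed $i$, the signs $\sigma_i^*\sigma_j^*$ are independent and uniform. So $\widetilde\E S_i^2=\sum_j\widetilde\E\ell_{ij}^2=O(k)$ for $i\in U$. It follows that the conditional probability on the right is at least $1/2$, except with probability $O(k^{-1/3})$ over $\sigma^*$. By Markov's inequality, with probability $1-o(1)$ the exceptional vertices carry at most half of $Z'$, and then
\begin{equation}\label{eq:Vbar}
\bar V\ge\tfrac14e^{-\tau/2}Z'.
\end{equation}

Finner's inequality \cite{Fin} states that $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. Take $f_i=\exp(-\mathbf 1\{S_i\le\tau\})$, conditionally on $\sigma^*$. This gives $\E[e^{-V}\mid\sigma^*]\le e^{-2\bar V/5}$, and therefore
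\begin{equation}\label{eq:V}
\PP\{V\le\bar V/5\mid\sigma^*\}\le e^{-\bar V/5}.
\end{equation}

Let $\pi$ be the posterior law of $Y^*$. Changing the label of $i$ multiplies the likelihood by $e^{-S_i}$, so $\pi(Y^*)\le(1+Ve^{-\tau})^{-1}$. Every estimator satisfies
\[
\PP\{\widehat Y=Y^*\}^2\le\E\max_Y\pi(Y)^2\le\E\sum_Y\pi(Y)^2=\E\,\pi(Y^*)\le\E\frac1{1+Ve^{-\tau}} .
\]
In particular, its error probability is at least $\frac14e^{-\tau}\PP\{V\ge1\}$. By \eqref{eq:Vbar} and \eqref{eq:V}, this is at least $n^{-o(1)}\min\{1,Z'\}$, which proves the first assertion. If $Z\ge n^\epsilon$, the same two bounds show that $Ve^{-\tau}\to\infty$ in probability, which proves the second.
\end{proof}

\subsection{Proofs for models with bounded resistance}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use the matrix $X$ from \eqref{eq:X}. Write $h_e(x)=(\nabla_ex)^2$. For a unit vector $x$ we have $\sum_em_eh_e(x)=1$ and $h_e(x)\le\|a_e\|^2=O(1/k)$.

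We start with the upper bound. Let $q(x)=\PP\{x^\top Xx\ge1-\eta/2\}$. By Theorem~\ref{thm:matrix}, the failure probability is at most $\int q\,d\nu+n^{-D-1}$. Here $\nu$ has mass $O(n)$, and $\int h_e\,d\nu\le C_1/k$ for every $e\in E$ and some constant $C_1$.

Let $x_1,x_2,\ldots$ be a Poisson process of intensity $\gamma\nu$, where $\gamma>0$ is a small constant. Assign each $e\in E$ to one index $i$ that maximizes $h_e(x_i)$, and let $F_i$ be the set of pairs assigned to $i$. These sets are disjoint, and
\[
\sum_{e\notin F_i}m_eh_e(x_i)^2\le V_i:=\sum_em_eh_e(x_i)\sum_{j\ne i}h_e(x_j).
\]
Call $i$ good if $V_i\le2C_1\gamma/k$. Choose $\gamma$ small enough that Lemma~\ref{lem:tail} gives, for every good $i$,
\[
\PP\Big\{\sum_{e\notin F_i}(m_e-W_e)h_e(x_i)>\eta/2\Big\}\le n^{-D-2}.
\]
Then $\varphi(F_i,1-\eta)\ge q(x_i)-n^{-D-2}$ for good $i$. So for every realization of the process,
\[
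\Lambda(1-\eta)\ge\sum_{i\text{ good}}\big(q(x_i)-n^{-D-2}\big)_+ .
\]
We take expectations using Mecke's formula, by which the remaining points, seen from one point of a Poisson process, again form a Poisson process of the same intensity. Under that law $V_i$ has mean at most $C_1\gamma/k$, so the point is good with probability at least $1/2$. Hence
\[
\Lambda(1-\eta)\ge\frac\gamma2\int q\,d\nu-O(n^{-D-1}),
\]
which gives the upper bound.

For the lower bound, take disjoint sets $F_i$ and unit vectors $x_i$ that attain $\Lambda(1+\eta)$. They exist because the sample space is finite. Define the events
\[
\mathcal A_i=\Big\{\sum_{e\in F_i}(m_e-W_e)h_e(x_i)\ge1+\eta\Big\},\qquad
\mathcal B_i=\Big\{\sum_{e\notin F_i}(m_e-W_e)h_e(x_i)\le-\eta\Big\}.
\]
The $\mathcal A_i$ are independent, and $\mathcal A_i$ is independent of $\mathcal B_i$. Chebyshev's inequality gives $\PP(\mathcal B_i)=O(1/k)$. On $\mathcal A_i\setminus\mathcal B_i$ we have $x_i^\top Xx_i>1$, so the SDP fails.

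Let $s=\sum_i\PP(\mathcal A_i)$. If $s>\sqrt k+1$, discard indices until $s\in[\sqrt k,\sqrt k+1]$. Using $s\le(1+s)(1-e^{-s})$, we obtain
\[
\PP\{\Ysdp\ne Y^*\}\ge\PP\Big(\bigcup_i\mathcal A_i\Big)-\sum_i\PP(\mathcal A_i)\PP(\mathcal B_i)\ge\big(1-O(k^{-1/2})\big)(1-e^{-s}).
\]
Either $s=\Lambda(1+\eta)$ or $e^{-s}=o(1)$, and the lower bound follows in both cases.
\end{proof}

\appendix
\section{Sharpness of the local condition in Theorem~\ref{thm:main}}\label{app}
We construct a censored block model that satisfies \eqref{eq:res}, in which ML succeeds and the SDP fails, both with probability tending to one.

Fix $\theta\in(0,1/2)$ and $\alpha\in(1/2,1)$. Let $I=-\frac12\log(4\theta(1-\theta))$, $r=\lceil k\rceil$, $s=\lfloor\alpha k/I\rfloor$ and $L=\lfloor n/(2r^3)\rfloor$. Form $L$ groups, each consisting of $r-1$ disjoint cliques $C_1,\dots,C_{r-1}$ of size $r^2$. The remaining vertices, at least $n/2$ of them, form one clique $C_0$ shared by all groups. In each group, join consecutive cliques of the cycle $C_0,C_1,\dots,C_{r-1},C_0$ by a \emph{bundle} of $s$ edges. Choose all bundle edges to be vertex-disjoint. The endpoints of any edge are joined by $s$ edge-disjoint paths of length at most three, so $R_e\le3/(sI)$ and \eqref{eq:res} holds.

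The ML estimator succeeds if every cut has positive total $W$-weight. A set of $j$ edges has weight at most $t$ with probability at most $e^{t/2-jI}$. By the union bound, the following hold with probability $1-o(1)$.
\begin{itemize}
\item For every clique $C$ and every nonempty $S\subset C$ with $|S|\le|C|/2$, the edges between $S$ and $C\setminus S$ have weight greater than $\kappa|S|$. The failure probability is at most $\sum_{j\ge1}(ne^{\kappa/2-Ir^2/2})^j$.
\item Any two bundles in the same group have positive total weight. The failure probability is at most $Lr^2e^{-2sI}=n^{1-2\alpha+o(1)}$.
\end{itemize}
Each vertex meets at most one bundle edge. So if a cut splits a clique, moving the smaller part of the clique to the other side strictly lowers the weight of the cut. A cut that splits no clique contains an even number of bundles from each group, so it has positive weight unless it is empty. Hence every nontrivial cut has positive weight.

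For the SDP, fix a group. Let $x=j$ on its clique $C_j$, and let $x=0$ elsewhere. The bundle $F$ between $C_{r-1}$ and $C_0$ carries a fraction $1-1/r$ of $\En_m(x)$. If at least $(1/2+\eta)s$ of its edges are flipped, then $\sum_F(m_e-W_e)\ge(1+2\eta)\sum_Fm_e$. The Kullback--Leibler divergence of ${\rm Bern}(1/2)$ from ${\rm Bern}(\theta)$ equals $I$. By Cram\'er's theorem, for small fixed $\eta>0$,
\[
\varphi(F,1+\eta)\ge\PP\{{\rm Binom}(s,\theta)\ge(1/2+\eta)s\}=n^{-\alpha-O(\eta)-o(1)}.
\]
The $L$ groups provide disjoint sets $F$, so $\Lambda(1+\eta)\ge n^{1-\alpha-O(\eta)-o(1)}\to\infty$ for small $\eta$. By Theorem~\ref{thm:general}, the SDP fails with probability tending to one.

\end{document}
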